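# A Corrected Inner Bound and New Capacity Regions for the Secure Broadcast Channel With One-Sided Receiver Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends one message to each of two receivers over a discrete memoryless broadcast channel. Receiver 1 already knows the message of receiver 2, and each message must have a vanishing leakage rate to an eavesdropper. We show that the inner bound of Tan, Ong and Asadi for this problem contains non-achievable rate pairs, and we prove a new one. It contains their region for every auxiliary distribution that meets one additional condition, and on a simple channel it goes beyond their whole region. The new bound is the capacity region when both legitimate receivers are deterministic and the eavesdropper is arbitrary. It is also tight when one legitimate receiver is less noisy than both other terminals, or both are less noisy than the eavesdropper, provided that one of the two relations is a degradation. All six degradedness orders of a noisy channel are settled. When the eavesdropper is degraded with respect to receiver 1, we obtain the sum capacity with no assumption on receiver 2.

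## I. Introduction

### A. Background

A broadcast transmission can be overheard by terminals other than its intended receivers. The study of secrecy against such an eavesdropper began with Wyner [2] and Csiszár and Körner [3], and was extended to two legitimate receivers by Chia and El Gamal [4]. When two private messages must be jointly secret, capacity regions are known for several ordered channels [5], [6].

Individual secrecy asks only that each message, taken alone, be hidden. Without receiver side information, Chen, Koyluoglu and Sezgin [7] and Mansour, Schaefer and Boche [8] gave inner bounds and treated channels in which the eavesdropper is the weakest terminal. Tan, Ong and Asadi [9] showed that the randomness in Marton coding can itself provide individual secrecy. The case where each receiver knows the other's message is studied in [10], [11]. Without an eavesdropper, receiver side information was studied by Kramer and Shamai [12].

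The closest work is [1], which introduced the problem with side information at only one receiver. Its main theorem is a superposition-Marton inner bound. Tightness is shown there when all three outputs are deterministic and also form a degraded chain. We know of no later improvement for this model.

### B. Contributions

We first replace the main theorem of [1]. That theorem is false as stated, because it overlooks what the eavesdropper learns from the two private codewords together. Theorem 1 below accounts for this leakage and also removes the cost of private randomization from the sum rate. It contains the region of [1] under condition (4), and on one channel it lies beyond that region for all auxiliary distributions (Proposition 1).

We then prove matching converses for the following channels.

- Receiver 2 is deterministic, and either receiver 1 is deterministic or the eavesdropper is physically degraded with respect to receiver 1 (Theorem 2).
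- The outputs satisfy one of five partial orders, which together include all six degraded chains (Theorem 3).
- The eavesdropper is degraded with respect to receiver 1, and receiver 2 is arbitrary. Here we determine the maximum of $R_1+\lambda R_2$ for $\lambda\ge1$ (Theorem 4).

As in [1], alphabets are finite and secrecy is measured by the leakage rate. We do not determine the capacity region of the general channel.

### C. Paper Organization

Section II defines the model. Section III gives the inner bound and compares it with [1]. Section IV gives the capacity results, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

We write $X_j^k=(X_j,\dots,X_k)$, $X^k=X_1^k$ and $x^+=\max\{x,0\}$. Logarithms are binary. The channel $p(y_1,y_2,z|x)$ is memoryless. Receiver $i$ observes $Y_i$ and the eavesdropper observes $Z$.

*Definition 1:* A code of length $n$ has independent uniform messages $M_i\in\mathcal M_i$, a randomized encoder $p(x^n|m_1,m_2)$, and decoders $\hat M_1(Y_1^n,M_2)$ and $\hat M_2(Y_2^n)$. A pair $(R_1,R_2)$ is achievable if some sequence of codes satisfies, for $i=1,2$,
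$$\tfrac1n\log|\mathcal M_i|\to R_i,\qquad P\{\hat M_i\ne M_i\}\to0,\qquad \tfrac1nI(M_i;Z^n)\to0 .$$
The capacity region $\mathcal C$ is the set of achievable pairs.

The set $\mathcal C$ is closed, by a diagonal argument, and depends only on the three marginal channels. Throughout, rates are nonnegative and
$$\Delta=(R_1-R_2)^+ .$$

*Definition 2:* Let $P$ and $Q$ be two of the outputs.

- $P$ is less noisy than $Q$, written $P\succeq Q$, if $I(S;Q)\le I(S;P)$ whenever $S\to X\to(P,Q)$.
- We write $P\succ Q$ if there is $\eta<1$ with $I(S;Q)\le\eta I(S;P)$ for all such $S$.
- The relation $P\succeq Q$ is a degradation if the channel to $Q$ is the channel to $P$ followed by another channel.

By [3], the secrecy capacity of receiver $i$ alone is $C_i=\max_{p(s,x)}[I(S;Y_i)-I(S;Z)]$.

## III. Coding Scheme for the Broadcast Channel With One-Sided Receiver Side Information

The scheme keeps the four layers of [1]: a cloud center $U^n$, a common satellite $V^n$, and two Marton-coded satellites $V_1^n,V_2^n$ [15]. We build it with the random binning method of Yassaee, Aref and Gohari [13].

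The message $M_2$ is a bin index of $(U^n,V^n)$, so receiver 1 can use it in decoding. The message $M_1$ is a bin index of $(U^n,V^n,V_1^n)$. Since these sequences determine $M_2$, no separate one-time pad is needed.

The scheme has no rate splitting and no index reserved for randomization. In every layer above $U^n$, whatever is not the message being protected serves to hide it. This applies the idea of Carleial and Hellman [14] to the whole code, whereas [1] applies it to the common layer only.

For a finite pmf $p(u,v,v_1,v_2,x)$ and a number $q\ge0$, define
$$
\begin{aligned}
A_i&=\min\{I(V,V_i;Y_i|U),\ I(U,V,V_i;Y_i)-q\},\quad i=1,2,\\
t&=\max\{I(V;Z|U),\ A_1-I(V_1;Y_1|U,V)\},\\
A_{12}&=A_1+A_2-t-I(V_1;V_2|U,V).
\end{aligned}\tag{1}
$$
Here $q$ is the rate of the cloud center, and $t$ is the rate of the common satellite for fixed $M_2$.

**Theorem 1.** For every channel, every such pmf and every $q\ge0$, all pairs satisfying the following inequalities are achievable:
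$$
\begin{aligned}
R_1&\le A_1+q, &&\text{(2a)}\\
(R_1-R_2)^+&\le A_1-I(V,V_1;Z|U), &&\text{(2b)}\\
R_2&\le A_2-I(V,V_2;Z|U), &&\text{(2c)}\\
\max\{R_1,R_2\}&\le A_{12}-I(V,V_1,V_2;Z|U), &&\text{(2d)}\\
R_1+R_2&\le A_{12}+q. &&\text{(2e)}
\end{aligned}
$$

*Proof:* See Appendix A. ∎

Let $\mathcal R^{\rm old}(p)$ be the region that [1, Theorem 1] assigns to a pmf of the form
$$p(u)\,p(v|u)\,p(v_1,v_2|v)\,p(x|v_1,v_2).\tag{3}$$
It is restated in Appendix B.

**Proposition 1.**

1. There are a deterministic channel and a pmf $p$ with $\mathcal R^{\rm old}(p)\not\subseteq\mathcal C$.
2. On any channel, suppose that $p$ satisfies
$$I(V_1,V_2;Z|V)\le I(V_1;Z|V)+I(V_2;Z|V).\tag{4}$$
Then every pair in $\mathcal R^{\rm old}(p)$ satisfies (2) with the same $p$ and some $q$.
3. There is a channel on which Theorem 1 achieves $(1,\frac12)$, while $2R_1+R_2<2$ on $\mathcal R^{\rm old}(p)$ for every $p$, whether or not (4) holds.

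*Proof:* See Appendix B. ∎

*Remark 1:* The Marton-type bounds of [4] and [7] impose a stronger form of (4), with $I(V_1;V_2|V)$ added on the left. Theorem 1 needs neither form. The capacity theorems of [1] are not affected by part 1, since they follow from Theorem 2 below.

## IV. Capacity Region in Some Special Cases

We begin with a cut-set bound and two classes of channels that attain it.

**Theorem 2.** On any channel, every achievable pair satisfies, for some $p(x)$,
$$
\begin{aligned}
R_1&\le\min\{I(X;Y_1),\ R_2+I(X;Y_1|Z),\ I(X;Y_1,Y_2|Z)\},\\
R_2&\le I(X;Y_2|Z),\\
R_1+R_2&\le I(X;Y_1,Y_2).
\end{aligned}\tag{5}
$$
The union of (5) over $p(x)$ equals $\mathcal C$ if $Y_2$ is a function of $X$ and one of the following holds:

1. $Y_1$ is a function of $X$, with $Z$ arbitrary.
2. $X\to Y_1\to Z$ is a Markov chain.

*Proof:* The converse is in Appendix C. For achievability, use Theorem 1 with $q=0$ and $U$ constant.

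1) Take $V$ constant and $V_i=Y_i$. Then $A_i=H(Y_i)$, $t=0$ and $A_{12}=H(Y_1,Y_2)$. Thus (2) becomes
$$
\begin{gathered}
R_1\le\min\{H(Y_1),\ R_2+H(Y_1|Z),\ H(Y_1,Y_2|Z)\},\\
R_2\le H(Y_2|Z),\qquad R_1+R_2\le H(Y_1,Y_2),
\end{gathered}\tag{6}
$$
which is (5).

2) Take $V=Y_2$, $V_1=X$ and $V_2$ constant. Then $A_1=I(X;Y_1)$ and $A_2=H(Y_2)$. Since $I(Y_2;Z)\le I(Y_2;Y_1)$, we have $t=I(Y_2;Y_1)$ and $A_{12}=I(X;Y_1,Y_2)$. The Markov chain gives $I(X;Y_1)-I(X;Z)=I(X;Y_1|Z)$ and $A_{12}-I(X;Z)=I(X;Y_1,Y_2|Z)$. Hence (2) is again (5). ∎

*Remark 2:* When one of $Y_1,Y_2$ is a function of the other, (6) reduces to the regions of [1, Theorems 2 and 3]. Those theorems also assume that $Z$ is deterministic and that all three outputs are ordered. None of these restrictions is needed for (6).

The next theorem allows all three outputs to be noisy.

**Theorem 3.** In each case below, $\mathcal C$ is the union of the stated region over $U\to V\to X$. In cases 1–3, assume that at least one of the two listed relations is a degradation.

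1. If $Y_1\succeq Z$ and $Y_2\succeq Z$:
$$
\begin{aligned}
R_1&\le\min\{I(X;Y_1),\ R_2+I(X;Y_1)-I(X;Z)\},\\
R_2&\le I(V;Y_2)-I(V;Z),\\
R_1+\max\{R_2,I(X;Z)\}&\le I(V;Y_2)+I(X;Y_1|V).
\end{aligned}\tag{7}
$$
2. If $Y_1\succeq Y_2$ and $Y_1\succeq Z$:
$$
\begin{aligned}
R_1&\le I(V;Y_2|U)+I(X;Y_1|V)-I(X;Z|U),\\
R_2&\le I(V;Y_2|U)-I(V;Z|U),\\
R_1+R_2&\le I(V;Y_2)+I(X;Y_1|V).
\end{aligned}\tag{8}
$$
3. If $Y_2\succeq Y_1$ and $Y_2\succeq Z$:
$$
\begin{aligned}
R_1&\le I(V;Y_1),\\
(R_1-R_2)^+&\le I(V;Y_1|U)-I(V;Z|U),\\
\max\{R_1,R_2\}&\le I(X;Y_2|U)-I(X;Z|U),\\
R_1+R_2&\le I(X;Y_2).
\end{aligned}\tag{9}
$$
4. If $Y_2\succeq Y_1$ and $Z\succ Y_1$:
$$R_1\le\min\{R_2,\ I(U;Y_1)\},\qquad R_2\le I(V;Y_2|U)-I(V;Z|U).\tag{10}$$
5. If $Z\succeq Y_2$: $\ R_1\le C_1$ and $R_2=0$.

It suffices to take $|\mathcal U|\le|\mathcal X|+5$ and $|\mathcal V|\le(|\mathcal X|+5)(|\mathcal X|+2)$.

*Proof:* The converse and the cardinality bounds are in Appendix C. We obtain achievability from Theorem 1.

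1) Take $U$ and $V_2$ constant, $V_1=X$ and $q=0$. Since $Y_1\succeq Z$, we have $t=I(V;Y_1)$. So
$$A_1=I(X;Y_1),\quad A_2=I(V;Y_2),\quad A_{12}=I(V;Y_2)+I(X;Y_1|V).$$
The bound on $R_2$ in (2d) follows from (2c), because $I(X;Y_1|V)\ge I(X;Z|V)$. The remaining conditions are (7).

2) Take $V_2$ constant, $V_1=X$ and $q=I(U;Y_2)\le I(U;Y_1)$. Then $t=I(V;Y_1|U)$ and
$$A_1=I(X;Y_1|U),\quad A_2=I(V;Y_2|U),\quad A_{12}=A_2+I(X;Y_1|V).\tag{11}$$
As in case 1, conditions (2c)–(2e) are equivalent to (8). Since $Y_1\succeq Y_2$, we have $A_{12}\le A_1$. Hence (2e) implies (2a), and (2d) implies (2b).

3) Take $V_1$ constant, $V_2=X$ and
$$q=\max\{I(U;Y_1),\ R_1+R_2-I(X;Y_2|U)\}.$$
Both entries are at most $I(U;Y_2)$. Thus $A_1=I(V;Y_1)-q$ and $A_2=I(X;Y_2|U)$, and (2a) holds.

If $q=I(U;Y_1)$, then (2b) is the second line of (9). Otherwise the first and third lines give
$$\Delta+q=R_1+\max\{R_1,R_2\}-I(X;Y_2|U)\le I(V;Y_1)-I(X;Z|U),$$
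which implies (2b).

By (2b), $t=A_1$, so $A_{12}=A_2$. Now (2c) and (2d) follow from the third line of (9), and (2e) follows from the choice of $q$.

4) Use the variable $V$ of (10) as $V_2$, make the other two satellites constant, and take $q=I(U;Y_1)\le I(U;Y_2)$. Then $A_1=t=0$ and $A_{12}=A_2=I(V;Y_2|U)$, so (10) implies (2).

5) Use a wiretap code for receiver 1. ∎

*Remark 3:* Cases 2, 3 and 5 cover all six degraded chains. More generally, suppose that two of the three pairs of outputs are ordered by degradation. Then Theorem 3 applies, except possibly when $Y_1$ is degraded with respect to both other outputs.

In that situation case 4 applies if the channel from $Z$ to $Y_1$ has a letter of probability at least $\delta>0$ under every input. Indeed, $Y_1$ can then be produced from a copy of $Z$ that is erased with probability $\delta$, so $\eta=1-\delta$ works. We do not settle the remaining possibility, where $Z\succ Y_1$ fails and $Y_2,Z$ are not ordered.

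*Remark 4:* If $Y_2$ is degraded with respect to $Y_1$, receiver 1 can decode $M_2$ itself. Then (8) is also the capacity region without side information. The chain $X\to Y_1\to Y_2\to Z$ in that setting was treated in [8], and we do not claim it as new. Case 2 needs no order between $Y_2$ and $Z$. Likewise, (7) needs none between $Y_1$ and $Y_2$. For constant $Z$ it reduces to the known region without secrecy (cf. [12]).

*Remark 5:* The capacity region is not continuous in the channel. Let $Y_2=X$ be binary, and let $Y_1$ and $Z$ be erasure channels with erasure probabilities $\frac12$ and $e$. For $e=\frac12$, (7) with $V=X$ uniform contains $(\frac12,\frac12)$. For every $e<\frac12$, case 4 applies and gives
$$R_1+R_2\le\tfrac12I(U;X)+eH(X|U)\le\tfrac12 .$$

A single ordered pair of outputs is enough to determine part of the boundary.

**Theorem 4.** Let $Z$ be degraded with respect to $Y_1$, and let $Y_2$ be arbitrary. Then $\mathcal C$ is contained in the union of the regions (8). For every $\lambda\ge1$, the two sets have the same maximum of $R_1+\lambda R_2$. In particular, (8) gives the sum capacity.

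*Proof:* The inclusion is proved in Appendix C. For achievability, fix a pmf for which (8) is nonempty.

If $I(U;Y_2)>I(U;Z)$, making $U$ constant enlarges (8). We may therefore assume $I(U;Y_2)\le I(U;Z)\le I(U;Y_1)$. Since $\lambda\ge1$, the maximum over (8) is attained at
$$
\begin{aligned}
R_2&=I(V;Y_2|U)-I(V;Z|U),\\
R_1&=I(X;Y_1|V)+\min\{R_2-I(X;Z|V),\ I(U;Y_2)+I(V;Z|U)\}.
\end{aligned}
$$
Make the choices of case 2 above. Then (11) and (2c)–(2e) hold as before. Since $Y_1\succeq Z$,
$$R_1\le q+I(V;Z|U)+I(X;Y_1|V)\le q+A_1,$$
$$\Delta\le I(X;Y_1|V)-I(X;Z|V)\le A_1-I(X;Z|U).$$
These are (2a) and (2b). ∎

## V. Conclusion

We gave an inner bound that corrects the main theorem of [1], contains its region under (4), and can be strictly larger. The bound is tight for deterministic legitimate receivers with any eavesdropper, for every degraded chain, and for the partial orders of Theorem 3. The remaining case of Remark 3 and the rest of the boundary in Theorem 4 are left open.

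## Appendix A

This appendix proves Theorem 1. We use the following result.

**Lemma 1** ([13, Theorem 1 and Lemma 1]). Take $n$ i.i.d. copies of finite random variables $(K_1,\dots,K_k,E)$. Let $B_j$ be the index of $K_j^n$ under a uniform random binning of rate $\rho_j$, with the binnings independent.

1. Suppose $\sum_{j\in\mathcal J}\rho_j<H(K_{\mathcal J}|E)$ for all nonempty $\mathcal J$. Then the expected total variation distance between the law of $(B_1,\dots,B_k,E^n)$ and the product of the uniform law with the law of $E^n$ tends to zero.
2. Suppose $\sum_{j\in\mathcal J}\rho_j>H(K_{\mathcal J}|K_{\mathcal J^c},E)$ for all nonempty $\mathcal J$. Then all the $K_j^n$ can be decoded from $(B_1,\dots,B_k,E^n)$ with vanishing expected error probability.

Our sources will be nested and our rates positive. In part 1, adding to $\mathcal J$ a source determined by $K_{\mathcal J}$ only strengthens the condition. In part 2, the same is true of removing from $\mathcal J$ a source determined by $K_{\mathcal J^c}$. We list only the conditions that remain after these reductions.

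Write
$$
\begin{gathered}
a=I(V_1;Y_1|U,V),\quad b=I(V_2;Y_2|U,V),\quad J=I(V_1;V_2|U,V),\\
z_0=I(V;Z|U),\quad z_i=I(V,V_i;Z|U),\quad z_{12}=I(V,V_1,V_2;Z|U).
\end{gathered}
$$

**Choice of rates.** Averaging over $U$ shows that $A_i-z_i\le C_i$. If one rate is zero, (2b) or (2c) therefore shows that a wiretap code suffices. Assume from now on that $R_1,R_2>0$.

We claim that, after possibly making $V_2$ constant, there is a number $s$ with
$$
\begin{gathered}
z_2\le s\le\min\{A_2-R_2,\ t+b\},\\
\theta:=A_1+s-t-J\ \ge\ \max\{z_{12}+\Delta,\ R_1-q\}.
\end{gathered}\tag{12}
$$
If $A_2-R_2\le t+b$, take $s=A_2-R_2$. Then $\theta=A_{12}-R_2$, and (12) follows from (2c)–(2e).

Otherwise make $V_2$ constant. This leaves $A_1$ and $t$ unchanged and lowers $A_2$ by the old value of $b$, so that still $A_2-R_2>t$. Now $b=J=0$, $z_2=z_0$ and $z_{12}=z_1$. Taking $s=t$ gives $\theta=A_1$, and (12) follows from (2a) and (2b).

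Fix $\epsilon>0$ with $3\epsilon<\min\{R_1,R_2\}$, and put
$$r_i=R_i-3\epsilon,\qquad q'=q+2\epsilon,\qquad s_1=A_1-3\epsilon,\qquad s_2=s-\epsilon,$$
$$f_U=H(U)-q',\qquad f_V=H(V|U)-t-r_2,\qquad f_i=H(V_i|U,V)-s_i+t .$$
Attach to each of $U,V,V_1,V_2$ its own uniform variable, independent of everything else. This changes none of the mutual informations above. With large enough alphabets, it makes all four rates $f_U,f_V,f_1,f_2$ exceed $2\epsilon$.

**Codebook generation.** Draw $(U,V,V_1,V_2,X,Y_1,Y_2,Z)$ i.i.d. $n$ times, and assign independent random bin indices as follows.

| Source | Indices | Rates |
|---|---|---|
| $U^n$ | $F_U$ | $f_U$ |
| $(U^n,V^n)$ | $F_V,\ M_2$ | $f_V,\ r_2$ |
| $(U^n,V^n,V_1^n)$ | $F_1,\ M_1$ | $f_1,\ r_1$ |
| $(U^n,V^n,V_2^n)$ | $F_2$ | $f_2$ |

Let $F=(F_U,F_V,F_1,F_2)$. Each of $F_V,F_1,F_2$ is generated as a pair whose second component has rate $2\epsilon$. Let $F'$ collect the three first components and $F''$ the three second components. We analyze this source model first, and then turn it into a channel code.

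**Analysis of the probability of error.** Receiver 1 uses $(F_U,F_V,M_2,F_1,Y_1^n)$. By Lemma 1(2), it recovers $(U^n,V^n,V_1^n)$, and hence $M_1$, if
$$s_1-t<a,\qquad s_1<I(V,V_1;Y_1|U),\qquad q'+s_1<I(U,V,V_1;Y_1).$$
These inequalities hold by (1).

Receiver 2 uses $(F_U,F_V,F_2,Y_2^n)$. It recovers $(U^n,V^n,V_2^n)$, and hence $M_2$, if
$$s_2-t<b,\qquad s_2+r_2<I(V,V_2;Y_2|U),\qquad q'+s_2+r_2<I(U,V,V_2;Y_2).$$
These hold because $s_2\le t+b-\epsilon$ and $s_2+r_2\le A_2-4\epsilon$.

**Uniformity of the indices.** By Lemma 1(1) with $E$ constant, $(F,M_1,M_2)$ is asymptotically uniform if
$$q'>0,\quad q'+t>0,\quad q'+s_2>0,\quad q'+s_1>r_1,\quad q'+s_1+s_2-t-J>r_1 .$$
The first three hold since $q,t,s\ge0$. The fourth follows from (2a). In the fifth, the left side minus the right side is $q+\theta-R_1+\epsilon$, which is positive by (12).

**Analysis of individual secrecy.** By (1), (2b) and (12),
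$$
\begin{gathered}
t+2\epsilon>z_0,\qquad s_1+4\epsilon>z_1+\Delta,\qquad s_2+4\epsilon>z_2,\\
s_1+s_2-t-J+6\epsilon>z_{12}+\Delta .
\end{gathered}\tag{13}
$$
Apply Lemma 1(1) to the last three sources in the table, with $E=(U,Z)$.

- For the indices $(F',M_2)$, its conditions are (13) with $\Delta$ replaced by $0$.
- For the indices $(F',M_1)$, its conditions are (13) with $\Delta$ replaced by $r_1-r_2$, and with $r_2$ added to the left sides of the first and third inequalities.

Both sets of conditions follow from (13), since $r_2>0$ and $r_1-r_2\le\Delta$.

Fix a sequence of binnings for which the two error probabilities and the three total variation distances all vanish. Call the resulting joint law $\mathsf P$. On an alphabet of size $2^{O(n)}$, two laws at distance $o(1)$ have entropies that differ by $o(n)$. Hence $I(M_i;F',U^n,Z^n)=o(n)$. Since $F_U$ is a function of $U^n$,
$$I(M_i;F,Z^n)\le I(M_i;F',U^n,Z^n)+H(F'')\le6n\epsilon+o(n).\tag{14}$$

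**Encoding.** Define a second law $\tilde{\mathsf P}$ as follows. Choose $(F,M_1,M_2)$ exactly uniformly. Draw $X^n$ from $\mathsf P(x^n|f,m_1,m_2)$, using any input when this conditional law is undefined. Then send $X^n$ through the channel.

On the indices, input and outputs, the distance between $\mathsf P$ and $\tilde{\mathsf P}$ equals the distance between their marginals on $(F,M_1,M_2)$. This is $o(1)$. So under $\tilde{\mathsf P}$ the error probabilities vanish and $I(M_i;Z^n|F)\le 6n\epsilon+o(n)$, by (14).

By Markov's inequality, there is a value $f$ for which the error probabilities vanish and
$$I(M_1;Z^n|F=f)+I(M_2;Z^n|F=f)\le36n\epsilon+o(n).$$
Given $F=f$, the messages are independent and uniform. We thus have a code of rates $(r_1,r_2)$. Letting $\epsilon\to0$ slowly with $n$ completes the proof. ∎

## Appendix B

This appendix proves Proposition 1. We keep the notation of Appendix A, and for a pmf of the form (3) we add
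$$\alpha_U=I(U;Y_1),\quad\beta_U=I(U;Y_2),\quad\alpha=I(V;Y_1|U),\quad\beta=I(V;Y_2|U),\quad\zeta_i=I(V_i;Z|V).$$
Thus $z_i=z_0+\zeta_i$. The region $\mathcal R^{\rm old}(p)$ is given by
$$
\begin{aligned}
R_1&<a-\zeta_1+\beta-z_0+N_1+N_2,\\
R_1&<\alpha_U+\alpha+a-\zeta_1+N_3,\\
\Delta&<\alpha+a-z_1+N_3,\\
R_2&<\beta+b-z_2+\min\{N_2+N_4,0\},\\
R_1+R_2&<\beta_U+\beta+b-z_2+N_4+N_5,
\end{aligned}\tag{15}
$$
subject to $a+N_3>\zeta_1$ and $b>\zeta_2$. The third line includes the first side constraint of [1]. The constants are
$$
\begin{gathered}
N_1=b-\zeta_2-J,\quad N_2=\min\{\alpha-z_0,0\},\quad N_3=\min\{N_1,0\},\\
N_4=a-\zeta_1-J,\quad N_5=\min\{\alpha+\alpha_U-\beta_U,\ \alpha,\ z_0\}.
\end{gathered}
$$

**Part 1.** Let $X=(X_0,X_1,X_2)$ consist of three bits, with $Y_i=(X_0,X_i)$ and $Z=(X_0,X_1\oplus X_2)$. Take $X$ uniform, $U=V=X_0$ and $V_i=Y_i$.

Then $a=b=\alpha_U=\beta_U=1$ and $\alpha=\beta=z_0=\zeta_1=\zeta_2=J=0$. The side constraints hold, and the right sides of (15) are $2,2,1,1,3$. Hence $(\frac32,\frac34)\in\mathcal R^{\rm old}(p)$. But the outer bound (5) gives $R_1\le H(X|Z)\le1$ for every input distribution.

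The error in [1] is in the bound on $I(M_1;Z^n)$. There, $M_{1a}$ is dropped from the conditioning of $H(M_{1b},M_{1c}|Z^n,M_a,M_{1a})$ as though this left the entropy unchanged.

**Part 2.** Let $A_1^0,A_2^0,A_{12}^0$ be the values in (1) at $q=0$:
$$A_1^0=\alpha+a,\qquad A_2^0=\beta+b,\qquad A_{12}^0=a+b+\beta-J+N_2 .$$
Put $\gamma=\alpha_U+(\alpha-z_0)^+$. Then $N_5=z_0+N_2+\min\{\gamma-\beta_U,0\}$. Since $N_3\le0$, (15) implies
$$
\begin{gathered}
R_1\le A_1^0+\alpha_U,\qquad\Delta\le A_1^0-z_1,\qquad R_2\le A_2^0-z_2,\\
\max\{R_1,R_2\}\le A_{12}^0-z_0-\zeta_1-\zeta_2,\\
R_1+R_2\le A_{12}^0+\min\{\gamma,\beta_U\}-\zeta_1-\zeta_2 .
\end{gathered}\tag{16}
$$
For $0\le q\le\gamma$, definition (1) gives
$$A_1=A_1^0-(q-\alpha_U)^+,\quad A_2=A_2^0-(q-\beta_U)^+,\quad A_{12}=A_{12}^0-(q-\beta_U)^+ .$$
Choose $q=\max\{0,q_1,q_2\}$, where $q_1=R_1-A_1^0$ and $q_2=R_1+R_2-A_{12}^0$. By (16), $q_1\le\alpha_U$ and $q_2\le\min\{\gamma,\beta_U\}$. Hence $q\le\gamma$, and (2a) and (2e) hold.

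If $q\le\alpha_U$, then (2b) is part of (16). Otherwise $q=q_2$, and
$$\Delta+q=R_1+\max\{R_1,R_2\}-A_{12}^0\le A_1^0+\alpha_U-z_1,$$
which is (2b).

Condition (4) says that $z_{12}\le z_0+\zeta_1+\zeta_2$. So if $q\le\beta_U$, then (2c) and (2d) follow from (16). Otherwise $q=q_1$. Using (16) and $A_{12}^0\le A_1^0+A_2^0-z_0$, we get
$$R_2+q=R_1+R_2-A_1^0\le A_2^0+\beta_U-z_2,$$
$$\max\{R_1,R_2\}+q=\Delta+R_1+R_2-A_1^0\le A_{12}^0+\beta_U-z_1-\zeta_1-\zeta_2\le A_{12}^0+\beta_U-z_{12}.$$
These are (2c) and (2d).

**Part 3.** Let $X=(X_1,X_2)$ consist of two bits and let $Y_i=X_i$. Let $Z$ equal $X$ with probability $\frac12$ and be an erasure otherwise. For uniform $X$, (6) contains $(1,\frac12)$.

For any $p$, we have $\zeta_1=\frac12I(V_1;X|V)\ge a/2$. The second line of (15) gives $R_1<1-\zeta_1$. The last line, with $N_5\le z_0$, gives $R_1+R_2<1+a-\zeta_1\le1+\zeta_1$. Adding the two yields $2R_1+R_2<2$. ∎

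## Appendix C

This appendix proves the converse parts of Theorems 2–4. Fix a sequence of codes achieving $(R_1,R_2)$, and let $W=(M_1,M_2)$. The symbol $\lesssim$ denotes an inequality up to a term that vanishes as $n\to\infty$.

**Comparing outputs.** Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $X,Y_1,Y_2,Z$ for the symbols at time $T$.

Let $P,Q$ be outputs, let $G\in\{\emptyset,M_2,W\}$, and let $S$ satisfy $S\to X\to(Y_1,Y_2,Z)$. Define
$$
\begin{aligned}
D_{PQ}(G)&=\tfrac1n\big[I(X^n;P^n|G)-I(X^n;Q^n|G)\big],\\
d_{PQ}(S)&=I(X;P|S)-I(X;Q|S),\\
S_{PQ}&=(T,P^{T-1},Q_{T+1}^n).
\end{aligned}
$$
In subscripts, 1 and 2 stand for $Y_1$ and $Y_2$.

In the next lemma, part 2 is the Csiszár sum identity [3], and part 3 is the replacement argument of Nair and Wang [16]. Part 4 lets a single pair of auxiliaries serve all three outputs. Related combinations of a degradation with a less noisy relation appear in [5], [6].

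**Lemma 2.**

1. If $S\to S'\to X$, then $d_{PQ}(S)-d_{PQ}(S')=I(S';P|S)-I(S';Q|S)$. In particular, $P\succeq Q$ implies $0\le d_{PQ}(S')\le d_{PQ}(S)$.
2. $D_{PQ}(G)=d_{PQ}(G,S_{PQ})=d_{PQ}(G,S_{QP})$.
3. Let $P\succeq Q$, and let $\mathcal I$ be a set of times. Let $L,L'$ consist of messages and of outputs at times outside $\mathcal I$. Then $I(L;Q_{\mathcal I}|L')\le I(L;P_{\mathcal I}|L')$.
4. Let $P\succeq Q$ and $P'\succeq Q'$, with at least one of these a degradation. Then, for every output $O$,
$$d_{PQ}(G,S_{OP'})\le d_{PQ}(G,S_{OQ'}).$$

*Proof:* Part 1 is the chain rule. Nonnegativity follows by comparing $S'$ with $X$.

For part 2, telescoping $H(P^j,Q_{j+1}^n|G)$ over $j$ gives
$$H(P^n|G)-H(Q^n|G)=\sum_j\big[H(P_j|G,P^{j-1},Q_{j+1}^n)-H(Q_j|G,P^{j-1},Q_{j+1}^n)\big].$$
Subtract $\sum_j[H(P_j|X_j)-H(Q_j|X_j)]$ to get the first equality. Exchanging $P$ and $Q$ gives the second.

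For part 3, replace $Q_j$ by $P_j$ for one $j\in\mathcal I$ at a time. At each step, apply $P\succeq Q$ conditionally on $L'$ and on the other coordinates in $\mathcal I$.

In part 4, both sides depend only on the marginal channels, so we may take the degradation to be physical. If $X\to P'\to Q'$, then $(G,S_{OQ'})\to(G,S_{OP'})\to X$, and part 1 applies. If $X\to P\to Q$, then
$$d_{PQ}(S)=H(P|Q,S)-H(P|Q,X).$$
In this case apply part 3 to $P'\succeq Q'$, for each $j$, with $L=P_j$, $L'=(G,Q_j,O^{j-1})$ and $\mathcal I=\{j+1,\dots,n\}$. ∎

**Bounds valid for every channel.** Fano's inequality and the secrecy of $M_2$ give
$$R_1\lesssim\tfrac1nI(W;Y_1^n)\le I(X;Y_1),\tag{17}$$
$$R_2\lesssim\tfrac1n[I(M_2;Y_2^n)-I(M_2;Z^n)]=D_{2Z}(\emptyset)-D_{2Z}(M_2),\tag{18}$$
$$R_1+R_2\lesssim\tfrac1n[I(M_2;Y_2^n)+I(W;Y_1^n|M_2)].\tag{19}$$
We also have $I(W;Z^n)\le I(M_1;Z^n)+H(M_2)$, and the same with the messages exchanged. Hence
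$$\tfrac1nI(W;Z^n)\lesssim\min\{R_1,R_2\}.\tag{20}$$
Combining (17) and (20) gives
$$\Delta\lesssim\tfrac1n[I(W;Y_1^n)-I(W;Z^n)]=D_{1Z}(\emptyset)-D_{1Z}(W).\tag{21}$$
In (19), use $I(M_2;Y_2^n)=I(X^n;Y_2^n)-I(X^n;Y_2^n|M_2)$ and $I(W;Y_1^n|M_2)\le I(X^n;Y_1^n|M_2)$. This yields
$$R_1+R_2\lesssim I(X;Y_2)+D_{12}(M_2).\tag{22}$$
Finally, combining (19) and (20) gives
$$R_1\lesssim D_{2Z}(\emptyset)-D_{2Z}(M_2)+D_{1Z}(M_2)-D_{1Z}(W).$$
If $Y_1\succeq Z$, then $D_{1Z}(W)\ge0$ by Lemma 2(1) and (2), and so
$$R_1\lesssim D_{2Z}(\emptyset)+D_{12}(M_2).\tag{23}$$

**Converse of Theorem 2.** Let $P$ be $Y_1$, $Y_2$ or $(Y_1,Y_2)$, and let $M$ be $M_1$, $M_2$ or $W$. Then
$$I(M;P^n)-I(M;Z^n)\le I(X^n;P^n|Z^n)\le nI(X;P|Z).$$
Applied to (18) and (21), this gives the bounds on $R_2$ and on $R_1-R_2$.

Both messages can be decoded from $(Y_1^n,Y_2^n)$. This gives the sum bound and, together with the secrecy of $M_1$, the bound $R_1\lesssim I(X;Y_1,Y_2|Z)$. The remaining bound is (17). Now pass to a convergent subsequence of the input distributions. ∎

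**Converse of Theorem 3.** In each case we identify auxiliaries that satisfy the stated inequalities up to vanishing terms.

*Case 1.* Let $V=(M_2,S_{21})$. By Lemma 2(2), $D_{12}(M_2)=d_{12}(V)$. By Lemma 2(4) and (2),
$$d_{2Z}(V)\le d_{2Z}(M_2,S_{2Z})=D_{2Z}(M_2).$$
Lemma 2(1) and (2) give $D_{iZ}(\emptyset)\le d_{iZ}(\emptyset)$ for $i=1,2$, and $D_{1Z}(W)\ge0$. Substituting in (21), (18), (22) and (23), we obtain
$$
\begin{aligned}
\Delta&\lesssim d_{1Z}(\emptyset), & R_2&\lesssim d_{2Z}(\emptyset)-d_{2Z}(V),\\
R_1+R_2&\lesssim I(X;Y_2)+d_{12}(V), & R_1&\lesssim d_{2Z}(\emptyset)+d_{12}(V).
\end{aligned}
$$
Together with (17), these are (7).

*Case 2.* By (18), (22) and (23), it suffices to find $U\to V\to X$ with
$$D_{2Z}(\emptyset)=d_{2Z}(U),\qquad D_{2Z}(M_2)\ge d_{2Z}(V),\qquad D_{12}(M_2)\le d_{12}(V).\tag{24}$$
Indeed, the right sides of (8) are $d_{2Z}(U)+d_{12}(V)$, then $d_{2Z}(U)-d_{2Z}(V)$, and then $I(X;Y_2)+d_{12}(V)$.

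Take $U=S_{Z2}$ and $V=(M_2,U)$. The first two relations in (24) hold with equality. By Lemma 2(4),
$$D_{1Z}(M_2)=d_{1Z}(M_2,S_{Z1})\le d_{1Z}(V).$$
Subtracting $D_{2Z}(M_2)=d_{2Z}(V)$ gives the third.

*Case 3.* Let $U=S_{Z1}$ and $V=(W,U)$. By the chain rule, $I(W;Y_1^n)=\sum_jI(W;Y_{1j}|Y_{1,j+1}^n)\le nI(V;Y_1)$. So (17) and (21) give
$$R_1\lesssim I(V;Y_1),\qquad\Delta\lesssim I(V;Y_1|U)-I(V;Z|U).\tag{25}$$
No ordering of the outputs has been used in (25).

Since $Y_2\succeq Y_1$, (19) and Lemma 2(3) give $R_1+R_2\lesssim\frac1nI(W;Y_2^n)\le I(X;Y_2)$. Combining the first of these inequalities with (20), and using $Y_2\succeq Z$ and Lemma 2(4), we get
$$\max\{R_1,R_2\}\lesssim D_{2Z}(\emptyset)-D_{2Z}(W)\le D_{2Z}(\emptyset)=d_{2Z}(S_{Z2})\le d_{2Z}(U).$$
This proves (9).

*Case 4.* Denote the auxiliaries in (25) by $U'$ and $V'$. Since $Z\succ Y_1$,
$$\Delta\lesssim-(1-\eta)I(V';Z|U').$$
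Hence $\Delta=0$ and $I(V';Y_1|U')\le I(V';Z|U')\to0$. It follows from (25) that $R_1\lesssim I(U';Y_1)$.

Now let $U=S_{Z2}$ and $V=(M_2,U)$. Lemma 2(3), with $L=Y_{1j}$ and $L'=Z^{j-1}$, gives $I(U';Y_1)\le I(U;Y_1)$. Finally, (18) gives $R_2\lesssim I(V;Y_2|U)-I(V;Z|U)$. This proves (10).

*Case 5.* Lemma 2(3) and (18) give $R_2=0$. Then (25) gives $R_1=\Delta\le C_1$.

*Cardinalities and the limit.* All the bounds depend only on $p(x)$ and on the six numbers $H(P|U)$ and $H(P|V)$ for $P\in\{Y_1,Y_2,Z\}$. By the support lemma [17, Appendix C], these are preserved with $|\mathcal U|\le|\mathcal X|+5$.

For each $u$, a second application preserves $p(x|u)$ and the three numbers $H(P|V,U=u)$ with $|\mathcal X|+2$ values of $V$. Replace $V$ by $(U,V)$ to keep the Markov chain.

The distributions now lie in a fixed compact set. A convergent subsequence gives a distribution that satisfies the inequalities exactly. ∎

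**Converse of Theorem 4.** We may assume $X\to Y_1\to Z$. Then (23) holds, so it suffices to establish (24). Put
$$U=S_{2Z},\qquad V'=(M_2,S_{2Z}),\qquad V''=(M_2,S_{21}).$$
Then $U\to V'\to V''\to X$ is a Markov chain. By Lemma 2(2),
$$D_{2Z}(\emptyset)=d_{2Z}(U),\qquad D_{2Z}(M_2)=d_{2Z}(V'),\qquad D_{12}(M_2)=d_{12}(V'').$$
If $d_{2Z}(V'')\le d_{2Z}(V')$, then $V=V''$ satisfies (24).

Otherwise, Lemma 2(1) gives $d_{1Z}(V')\ge d_{1Z}(V'')$, and therefore
$$d_{12}(V')=d_{1Z}(V')-d_{2Z}(V')>d_{1Z}(V'')-d_{2Z}(V'')=d_{12}(V'').$$
In that case $V=V'$ satisfies (24). The limit is taken as in Theorem 3. ∎
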